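\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,times,fullpage}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\newcommand\Erw{\mathbb E}
\newcommand\pr{\mathbb P}
\newcommand\eul{\mathrm e}
\newcommand\eps{\varepsilon}
\newcommand\cD{\mathcal D}
\newcommand\cE{\mathcal E}
\newcommand\cM{\mathcal M}
\newcommand\cT{\mathcal T}
\newcommand\one{\mathbf 1}
\newcommand\ac{\alpha_{k,\mathrm{cond}}}
\newcommand\prs{\pi^{\mathrm{rs}}_{k,n,m}}
\newcommand\bck[1]{\left\langle #1\right\rangle}
\newcommand\norm[1]{\|#1\|}

\begin{document}

\title{Planting satisfying assignments silently}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent
Below the condensation threshold, and for a large enough number of colours, a random graph with a uniformly random colouring is contiguous with respect to the planted model [Bapst, Coja-Oghlan and Efthymiou 2017]. The corresponding statement for random $k$-SAT is false at every positive density. We show that silent planting is possible nonetheless. For every sufficiently large fixed $k$ and every fixed density below the condensation threshold $2^k\ln2-\frac32\ln2+o_k(1)$, a polynomial time algorithm generates a random $k$-SAT formula on $n$ variables together with a \emph{uniformly random} satisfying assignment, up to an error of $O(n^{-2})$ in total variation. Earlier methods generate such pairs only up to density $(1+o_k(1))2^k\ln k/k$. The algorithm keeps the assignment fixed and runs a Markov chain on the formula, and we derive its convergence from the stability of the cavity equations. The proof is self-contained up to density $2^k\ln2-2$. For the remaining densities it uses a theorem of He, Li and Yang.
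\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and motivation}
Let $F(n,m)$ be the random $k$-SAT formula with variables $[n]=\{1,\ldots,n\}$ and $m$ independent clauses, each consisting of $k$ distinct random variables with random signs. For large $k$ the formula is satisfiable with high probability up to density $m/n=2^k\ln2-\frac{1+\ln2}2+o_k(1)$ \cite{DSS}. Long before that, at density about $2^k\ln k/k$, the set of solutions shatters into exponentially many small clusters \cite{AC}. No cluster carries a noticeable share of the solutions until the density reaches the \emph{condensation threshold}, which was predicted in \cite{KMRSZ} and has recently been determined for large $k$ by He, Li and Yang \cite{HLY}:
\[
\ac=2^k\ln2-\tfrac32\ln2+o_k(1).
\]
Formally, $\ac$ is the infimum of the densities at which two independent random solutions of the random formula are at Hamming distance at most $n/k^3$ with a probability that does not tend to zero.

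The basic object of this theory is a typical solution of a typical formula. In most of the shattered phase this object seems to be out of computational reach. No efficient algorithm is known to find any solution of $F(n,m)$ at densities of larger order than $2^k\ln k/k$ \cite{Fix}, and low degree algorithms provably fail there \cite{BH}. The question of this paper is whether the formula and its solution can still be produced \emph{together}.

\subsection{Quiet planting}
The \emph{random solution model} $\prs$ is the distribution of the outcome of the following experiment.
\begin{description}
\item[RS1] Draw $F=F(n,m)$, conditioned on being satisfiable.
\item[RS2] Draw a satisfying assignment $\sigma$ of $F$ uniformly, and return $(F,\sigma)$.
\end{description}
The \emph{planted model} takes the two steps in the opposite order.
\begin{description}
\item[PL1] Draw an assignment $\sigma\in\{\pm1\}^n$ uniformly.
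\item[PL2] Draw $m$ independent random clauses that $\sigma$ satisfies, and return the resulting formula and $\sigma$.
\end{description}
For graph colouring the order hardly matters. Achlioptas and Coja-Oghlan \cite{AC} showed that exponentially unlikely events of the second experiment are unlikely in the first, a property that became known as quiet planting \cite{KZ}. Bapst, Coja-Oghlan and Efthymiou \cite{BCE} strengthened this to contiguity, or \emph{silent} planting, all the way to condensation if the number of colours is large. Their result has since been extended to a broad class of symmetric problems \cite{CEJKK,CKM}.

These theorems rest on the fact that the number of solutions is typically of the same order as its expectation. It was already pointed out in \cite{BCE} that $k$-SAT lacks the symmetry behind this fact. Indeed, {\bf PL1--PL2} is detectable at every density $\alpha>0$. The difference between the numbers of positive and negative occurrences of a variable has mean square about $k\alpha$ in $F(n,m)$, but about $k\alpha+(k\alpha)^2/(2^k-1)^2$ in the planted formula.

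Bayes' rule tells us what should replace {\bf PL2}. Under $\prs$, given $\sigma$, a formula that $\sigma$ satisfies has probability inversely proportional to its number of solutions. This weight makes all the clauses dependent, and it moves the distribution exponentially far from the planted one.

\subsection{Results}
Our main result is that the correctly weighted distribution can be sampled efficiently at all densities below condensation.

\begin{theorem}\label{Thm_main}
There is a constant $k_0$ such that for all fixed $k\geq k_0$ and $0<\alpha<\ac$ the following holds. There is a randomised algorithm that, given $n$ and $m\leq\alpha n$, runs in time polynomial in $n$ and returns a pair $(F,\sigma)$ whose distribution has total variation distance $O(n^{-2})$ from $\prs$.
\end{theorem}

Thus no test, however much time it takes, can tell the output from a random formula with a uniformly random solution, even if it is shown the planted assignment. In particular, the $\prs$-probability of any efficiently decidable property can be estimated by simulation, and dynamics on the solution space can be started in equilibrium deep inside the shattered phase. The degree of the polynomial depends on $k$ and is very large. We make no claim about small $k$ or about densities $\alpha\geq\ac$.

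The theorem also turns the average-case hardness of \emph{sampling} solutions into cryptographic hardness.

\begin{corollary}\label{Cor_owf}
Let $k\geq k_0$, let $0<\alpha<\ac$ be rational and let $m=\lfloor\alpha n\rfloor$. Either one-way functions exist, or there is a randomised polynomial time algorithm $\mathcal A$ such that for infinitely many $n$ the pair $(F,\mathcal A(F))$, with $F$ drawn as in {\bf RS1}, has total variation distance $O(1/n)$ from $\prs$.
\end{corollary}

\subsection{Discussion and further related work}
One way of sampling $\prs$ is to carry out {\bf RS2}. Galanis, \v Stefankovi\v c and Zhang \cite{GSZ} and Wang, Yin, Yu and Zhang \cite{WYYZ} recently achieved this up to the reconstruction threshold, which is $(1+o_k(1))2^k\ln k/k$. To our knowledge this was the largest density at which $\prs$ could be sampled. Theorem~\ref{Thm_main} reaches densities that are larger by a factor of order $k/\ln k$.

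A second line of work modifies {\bf PL2} but keeps the clauses independent \cite{AJM,FPV,JMS}. The closest to our aim is the paper of Krzakala, M\'ezard and Zdeborov\'a \cite{KMZ}. They weight each clause by its number of true literals, as in \cite{AP}, and argue by the cavity method that in a range of densities the resulting formula looks like $F(n,m)$. As they point out, the planted assignment is then typical for a reweighted measure and not for the uniform one. Quiet planting by such direct constructions relies on the quenched and annealed free energies being equal \cite{ZK}. Theorem~\ref{Thm_main} shows that efficient silent planting does not.

Our algorithm is a Metropolis chain on formulas that adds and removes clauses and variables. It starts from the empty formula and lets the number of clauses vary, in the manner of simulated tempering \cite{MP}. There are two difficulties.

First, the acceptance probabilities involve numbers of solutions. He, Li and Yang \cite{HLY} showed that these can be approximated below $\ac$. They use a projected recursion for joint moments, controlled by an overlap bound and by cancellation over the signs of the literals. The recursion of Section~\ref{Sec_cavity} rests on the same principles, and we claim no novelty for approximate counting as such. We need our own version because the guarantee in \cite{HLY} has failure probability $O(1/n)$, whereas our chain visits a large polynomial number of formulas, some of them with short clauses. Removing a variable and restoring its clauses one by one is a device familiar from Weitz's algorithm \cite{Weitz}.

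The second and main difficulty is to show that the chain converges. Counting does not give this by the usual self-reduction, which would require the total weight of all the completions of a partial formula. Nor do we prove a spectral gap. Instead we show that a function which is almost invariant under the chain defines a tilt of the Gibbs measures of all formulas at once, and that the tilted measures almost satisfy the cavity equations. These equations are a contraction, so the tilt is invisible to a random clause. It follows that the function has almost the same mean for all numbers of clauses, down to the empty formula.

Two general ideas here come from earlier work. Liu, Mohanty, Raghavendra, Rajaraman and Wu \cite{LMRRW} exploit the fact that every reversible chain quickly becomes locally stationary. They also ask whether the cavity method applies to locally stationary distributions of the Glauber dynamics on assignments. Huang, Mohanty, Rajaraman and Wu \cite{HMRW} analyse annealing by weak Poincar\'e inequalities.

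\subsection{Preliminaries and notation}
We assume that $k$ is large, and that $n$ is large in terms of $k$, $\alpha$ and any other constants. The notation $O(\cdot)$ may hide a dependence on these constants, while $\lesssim$ hides only an absolute factor. A quantity is \emph{negligible} if it is $O(n^{-A})$ for every fixed $A$. An event holds \emph{w.o.p.}\ if its complement has negligible probability. We write $\norm X=\Erw[X^2]^{1/2}$ and $\norm X_\Psi=\Erw[X^2\mid\Psi]^{1/2}$, and $\rho(f)$ is the mean of $f$ under the measure $\rho$. Algorithms compute with $n$ binary digits, and we count arithmetic operations. The rounding errors are negligible and we ignore them.

The following is the case $U=\emptyset$ of \cite[Theorem~1.3]{HLY}, together with \cite[Theorem~1.1 and Lemma~2.2]{HLY}. We need it only for densities above $2^k\ln2-2$.

\begin{theorem}[\cite{HLY}]\label{Thm_HLY}
For large $k$ we have $\ac<2^k\ln2$, and there is a continuous function $B:[0,2^k]\to\mathbb R$ with the following properties for each $0\leq\alpha<\ac$.
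\begin{enumerate}
\item The logarithm of the number of solutions of $F(n,\lfloor\alpha n\rfloor)$, divided by $n$, converges to $B(\alpha)$ in probability.
\item There are $c,\gamma>0$ such that for large $n$ and all $i\leq\alpha n$, with probability at least $1-\eul^{-cn}$ the formula $F(n,i)$ has at most $\exp(2nB(i/n)-8\gamma n)$ pairs of solutions $\sigma,\tau$ with $|\sum_v\sigma_v\tau_v|>n/k^3$.
\end{enumerate}
\end{theorem}

\section{Outline of the proof}\label{Sec_outline}

\noindent
Throughout we have $m\leq\alpha n\leq 2^kn\ln2$, and we set
\[
D=k2^k,\qquad\beta=48D\ln n,\qquad\kappa=1-\eul^{-\beta},\qquad\theta=k^{-2},\qquad\eps=k^{-10}.
\]

\subsection{An auxiliary model}
From now on a \emph{formula} $\Psi$ consists of a set $V(\Psi)\subset[n]$ of \emph{active} variables and a multiset of clauses. A clause is a sequence of at most $k$ literals over $V(\Psi)$, with repetitions allowed. It is \emph{short} if its length is less than $k$. The empty clause is never satisfied. For $\sigma\in\{\pm1\}^n$ let $\psi_a(\sigma)=1$ if $\sigma$ satisfies the clause $a$, and $\psi_a(\sigma)=\eul^{-\beta}$ otherwise. Put
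\[
\psi_\Psi=\prod_{a\in\Psi}\psi_a,\qquad Z(\Psi)=\sum_{\sigma\in\{\pm1\}^n}\psi_\Psi(\sigma),\qquad\mu_\Psi=\psi_\Psi/Z(\Psi),
\]
and write $\bck\cdot_\Psi$ for the mean under $\mu_\Psi$.

The \emph{type} of $\Psi$ records $|V(\Psi)|$ and the number of clauses of each length. The random formula $\Psi_t$ of type $t$ has a uniformly random active set and independent uniformly random literals. Let $P(\Psi)$ be the probability that the random formula of the type of $\Psi$ equals $\Psi$. Clauses of equal length are always listed in random order. Random variables, literals, clauses and lists of variables are drawn uniformly over the active set, with replacement. Let $\Phi_i$ be the random formula with $n$ active variables, $i$ clauses of length $k$ and no short ones. Thus $\Phi_0$ is the empty formula. Finally, let $\cT_r$ be the set of types with at least $n-r$ active variables, at most $r\ln^2n$ short clauses and at most $m$ clauses of length $k$.

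We write $\Psi+a$ for $\Psi$ with the clause $a$ added. We obtain $\Psi-v$ by deactivating $v$ and deleting all clauses in which it occurs. For a literal $\ell$ of $v$, let $N(\Psi,\ell)$ be the list of the clauses that contain $\neg\ell$ but not $\ell$, with $\neg\ell$ erased. Set $\Psi|\ell=(\Psi-v)+N(\Psi,\ell)$. Then $\psi_\Psi(\sigma)=\psi_{\Psi|\ell}(\sigma)$ whenever $\sigma$ satisfies $\ell$, and these $\sigma$ have total weight $Z(\Psi|\ell)/2$. The \emph{pattern} of $v$ records the positions and signs of its occurrences. The following fact is immediate from the independence of the literals, and we use it throughout.

\begin{fact}\label{Fact_pattern}
Let $v$ be a random variable of $\Psi_t$. Given the pattern of $v$, the formula $\Psi_t-v$ is a random formula of its type, and the members of $N(\Psi_t,v)$ and $N(\Psi_t,\neg v)$ are independent random clauses of prescribed lengths over $V(\Psi_t-v)$.
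\end{fact}

Let $R(\sigma,\tau)=|V(\Psi)|^{-1}\sum_{v\in V(\Psi)}\sigma_v\tau_v$ be the overlap. We call $\Psi$ \emph{good} if no variable occurs more than $\ln^2n$ times and every probability measure $\rho\leq\eul^{\sqrt n}\mu_\Psi$ satisfies
\[
(\rho\otimes\rho)(|R|^s)\leq\eps^{2s}\qquad(1\leq s\leq\ln^2n).
\]
If $\Psi$ is good, then $\mu_\Psi(\ell)\geq\frac12\eul^{-\beta\ln^2n}$ for every literal. Hence we may take $\rho=\mu_\Psi(\,\cdot\mid\ell)$, and also $\rho=\mu_{\Psi+a}$. For a list $S=(v_1,\ldots,v_s)$ write $\sigma_S=\sigma_{v_1}\cdots\sigma_{v_s}$. Expanding the square shows that for such $\rho$ and $s$, any function $|w|\leq1$ and a random list $S$,
\begin{equation}\label{eq_moments}
\Erw_S\,\rho(w\sigma_S)^2\leq\eps^{2s}.
\end{equation}
Similarly, the $\rho$-probability of violating a random clause of length $j$ has mean $2^{-j}$ and variance
\begin{equation}\label{eq_var}
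4^{-j}\big((\rho\otimes\rho)((1+R)^j)-1\big)\leq2k\eps^24^{-j}.
\end{equation}
In Sections~\ref{Sec_tail} and~\ref{Sec_overlap} we prove the following two estimates.

\begin{proposition}\label{Prop_good}
For every $t\in\cT_{\ln^3n}$ the formula $\Psi_t$ is good with probability at least $1-\exp(-\ln^2n)$.
\end{proposition}

\begin{proposition}\label{Prop_tail}
\begin{enumerate}
\item For every $A$ there is $C$ such that for all $t\in\cT_{\ln^2n}$ and a random literal $\ell$ with variable $v$,
$\pr[Z(\Psi_t-v)>n^CZ(\Psi_t|\ell)]\leq n^{-A}$.
\item A sample from $\mu_{\Phi_m}$ satisfies $\Phi_m$ with probability $1-O(n^{-3})$, taken over the formula and the sample.
\end{enumerate}
\end{proposition}

\subsection{The Markov chain}
Let $r_0=\lceil200D\ln n\rceil$ and $\cT=\cT_{r_0}$, so that $|\cT|\leq n^2$. Let $\Omega$ be the set of formulas with type in $\cT$. We obtain $\Psi^\sigma$ from $\Psi$ by negating every variable $v$ with $\sigma_v=-1$. This changes neither $P$ nor $Z$, and $\mu_{\Psi^\sigma}(\one)=\mu_\Psi(\sigma)$ for the all-true assignment $\one$. Define
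\[
\nu(\Psi)=2^nP(\Psi)\mu_\Psi(\one),\qquad\text{so that}\qquad 2^{-n}\nu(\Psi^\sigma)=P(\Psi)\mu_\Psi(\sigma).
\]
Thus $\nu$ gives mass one to each type. Let $\nu_i$ be its restriction to the type of $\Phi_i$. If $\Psi$ has distribution $\nu_i$ and $\sigma$ is independent and uniform, then $(\Psi^\sigma,\sigma)$ is distributed as $\Phi_i$ together with a sample from $\mu_{\Phi_i}$. Our task is therefore to sample $\nu_m$.

A \emph{move} is one of the following random pairs of formulas, where $t\in\cT$ and $0\leq j\leq k$:
\[
(\Psi_t,\Psi_t+a)\ \text{ with a random clause $a$ of length $j$},\qquad(\Psi_t-v,\Psi_t)\ \text{ with a random variable $v$}.
\]
Let $\cM$ be the set of these $(k+2)|\cT|$ moves. Given its type, either end of a move is a random formula of that type. From $\Psi\in\Omega$ the chain stays put with probability $1/2$, and otherwise it proceeds as follows.
\begin{description}
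\item[MC1] Choose a move and one of its two ends uniformly. Let $q$ be the probability that this end has the type of $\Psi$. With probability $1-q$ stay at $\Psi$.
\item[MC2] Otherwise draw the other end $\Psi'$, conditioned on the chosen end being $\Psi$. If $\Psi'\in\Omega$, go to $\Psi'$ with probability $\min\{1,\mu_{\Psi'}(\one)/\mu_\Psi(\one)\}$. In all other cases stay at $\Psi$.
\end{description}
The proposal is easy to generate. The number $q$ is $0$, $1$ or a product of binomial probabilities. To draw $\Psi'$ we add or delete a random clause of a given length, or delete a random variable, or activate a random inactive variable and add prescribed numbers of random clauses that contain it.

Let $c(\Psi,\Psi')$ be the sum over $\cM$ of the probabilities of the outcomes $(\Psi,\Psi')$ and $(\Psi',\Psi)$. Then $\Psi'$ is proposed with probability $c(\Psi,\Psi')/(4|\cM|P(\Psi))$. Hence the transition matrix $K$ satisfies
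\[
\nu(\Psi)K(\Psi,\Psi')=\frac{2^nc(\Psi,\Psi')}{4|\cM|}\min\{\mu_\Psi(\one),\mu_{\Psi'}(\one)\}\qquad(\Psi\neq\Psi'),
\]
and it is reversible with respect to $\nu$. For $f:\Omega\to\mathbb R$ put $f_\Psi(\sigma)=f(\Psi^\sigma)$ and
\[
d_f(\Theta,\Theta')=\sum_\sigma\min\{\mu_\Theta(\sigma),\mu_{\Theta'}(\sigma)\}(f_\Theta(\sigma)-f_{\Theta'}(\sigma))^2,\qquad
\cE(f)=\sum_{(\Theta,\Theta')\in\cM}\Erw\,d_f(\Theta,\Theta'),
\]
where $d_f=0$ unless both formulas lie in $\Omega$. The distribution of a move is invariant under negating variables, so all $\sigma$ contribute equally to $\cE(f)$. Therefore
\begin{equation}\label{eq_dirichlet}
\cE(f)=4|\cM|\sum_\Psi\nu(\Psi)f(\Psi)\,(f-Kf)(\Psi).
\end{equation}
The heart of the proof is the following weak form of a Poincar\'e inequality.

\begin{proposition}\label{Prop_rigid}
There is a constant $C_0$ such that every $f:\Omega\to[1,2]$ with $\cE(f)\leq n^{-C_0}$ satisfies
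$|\nu_m(f)-f(\Phi_0)|\leq n^{-4}$.
\end{proposition}

\noindent
To implement {\bf MC2} we also need to estimate $Z$.

\begin{proposition}\label{Prop_count}
For every $A$ there is a randomised polynomial time algorithm $L$ such that for all $t\in\cT$,
\[
\Erw\min\{1,|L(\Psi_t)-\ln Z(\Psi_t)|\}\leq n^{-A}.
\]
\end{proposition}

Both propositions follow from one contraction estimate, which we establish in Section~\ref{Sec_cavity}. We deduce Proposition~\ref{Prop_rigid} in Section~\ref{Sec_rigid} and Proposition~\ref{Prop_count} in Section~\ref{Sec_count}.

\begin{proof}[Proof of Theorem~\ref{Thm_main}]
Let $T=\lceil4|\cM|n^{C_0}\rceil$. The algorithm is as follows.
\begin{description}
\item[SP1] Run the chain for $T$ steps from $\Phi_0$. Repeat this until the final state $\Psi$ has the type of $\Phi_m$ and none of its clauses repeats a variable. Give up after $n^3$ attempts.
\item[SP2] Draw $\sigma\in\{\pm1\}^n$ uniformly and return $(\Psi^\sigma,\sigma)$.
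\end{description}
First suppose that the chain is run exactly. Let $\phi(\Psi)=K^T(\Psi,\Phi_0)\in[0,1]$. Since $\nu(\Phi_0)=1$, reversibility gives $K^T(\Phi_0,\Psi)=\nu(\Psi)\phi(\Psi)$. The spectrum of $K$ lies in $[0,1]$, and $\lambda^{2T}(1-\lambda)\leq1/T$ on this interval. Hence the spectral decomposition and (\ref{eq_dirichlet}) yield
\[
\phi(\Phi_0)\geq1/|\cT|\geq n^{-2},\qquad\cE(\phi)\leq4|\cM|/T\leq n^{-C_0}.
\]
The function $f=1+|\phi-\phi(\Phi_0)|$ has $\cE(f)\leq\cE(\phi)$, so Proposition~\ref{Prop_rigid} shows that $\nu_m(|\phi-\phi(\Phi_0)|)\leq n^{-4}$. Thus an attempt ends in the type of $\Phi_m$ with probability $\nu_m(\phi)\geq n^{-2}/2$. Given that it does, the final state is within total variation distance $O(n^{-2})$ of $\nu_m$.

With probability $\Omega(1)$ no clause of $\Phi_m$ repeats a variable, and given this event $\Phi_m$ is distributed as $F=F(n,m)$. So {\bf SP1} succeeds w.o.p., and the output is within $O(n^{-2})$ of the pair formed by $F$ and a sample from $\mu_F$. By Proposition~\ref{Prop_tail} that sample satisfies $F$ with probability $1-O(n^{-3})$. Further, $Z(F)$ is at least the number of solutions, so no satisfying pair is more likely here than under $\prs$. Hence the output is within $O(n^{-2})$ of $\prs$.

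It remains to simulate {\bf MC2}. We draw $\tau\in\{\pm1\}^n$ uniformly and use $L(\Psi^\tau)$ and $L(\Psi'^\tau)$ in place of $\ln Z(\Psi)$ and $\ln Z(\Psi')$. At any time $i$ the exact chain has distribution $K^i(\Phi_0,\Psi)=\nu(\Psi)K^i(\Psi,\Phi_0)\leq\nu(\Psi)$. So the distribution of $\Psi^\tau$ is bounded pointwise by $P$. The same holds for $\Psi'^\tau$ on $\Omega$, because the proposal commutes with negating variables and is reversible with respect to $P$. As $x\mapsto\min\{1,\eul^x\}$ is $1$-Lipschitz, we can couple the simulation with the exact chain so that they part at a given step with probability at most $2|\cT|n^{-A}$. For large $A$ they agree throughout the at most $n^3T$ steps with probability $1-O(n^{-2})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{Cor_owf}]
Suppose that one-way functions do not exist. Impagliazzo and Luby \cite{IL} proved that then for every polynomial time computable $G$ there is a randomised polynomial time $I$ with the following property. For infinitely many $l$ and uniform $x\in\{0,1\}^l$, the pairs $(x,G(x))$ and $(I(G(x)),G(x))$ are within total variation distance $1/l$. Let $G(x)$ consist of $l$ and the formula that our algorithm returns with random bits $x$, run for the largest $n\leq l$ for which $l$ bits suffice. Given $F$, the algorithm $\mathcal A$ applies $I$, runs our algorithm on the resulting bits and returns the assignment. It chooses $l$ as the least length that corresponds to $n$; by the usual padding argument the theorem of \cite{IL} applies along this polynomially spaced sequence of lengths. The assertion now follows from Theorem~\ref{Thm_main}.
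\end{proof}

\section{The cost of adding clauses}\label{Sec_tail}

\noindent
We prove Propositions~\ref{Prop_good} and~\ref{Prop_tail} by a joint induction. Let $\mathbf G(i)$ be the statement that Proposition~\ref{Prop_good} holds for all types with at most $i$ clauses of length $k$. All estimates in this section and the next are uniform in $i\leq m$. We couple $\Phi_{i+1}=\Phi_i+a$.

\begin{lemma}\label{Lem_tail}
Assume $\mathbf G(i)$. Then Proposition~\ref{Prop_tail}(1) holds for types with at most $i$ clauses of length $k$, and
\begin{equation}\label{eq_tail}
\pr[Z(\Phi_i)>yZ(\Phi_{i+1})]\leq8y^{-1/(6D)}+n^{-4}\qquad(y\geq1).
\end{equation}
\end{lemma}

\begin{proof}
For a list $N$ of clauses let $W(\Psi,N)=Z(\Psi)/Z(\Psi+N)$. Let $a$ be the first clause of $N$ and $N'$ the rest. There are three ways of disposing of $a$.
\begin{description}
\item[Discard] We always have $W(\Psi,N)\leq\eul^\beta W(\Psi,N')$.
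\item[Keep] If some literal of $a$ other than the last has $\mu_\Psi$-probability at least $1/4$, then $W(\Psi,N)\leq4W(\Psi+a,N')$.
\item[Pin] Let $\ell$ be the last literal of $a$ and $v$ its variable, and write $(\Psi+N')|\ell=(\Psi-v)+N''$. Since $Z(\Psi+N)\geq Z((\Psi+N')|\ell)/2$ and $Z(\Psi)\leq Z(\Psi-v)$, we have $W(\Psi,N)\leq2W(\Psi-v,N'')$.
\end{description}
A \emph{state} $\mathsf s$ consists of a type and a list of clause lengths. Let $G(\mathsf s,y)$ be the probability that $W(\Psi,N)>y$ for a random formula of this type and independent random clauses of these lengths. Suppose that $a$ has length at least $k/2$ and that $\Psi$ is good. By (\ref{eq_moments}), given $\Psi$, $\ell$ and $N'$, the condition for keeping $a$ fails with probability at most $(4\eps^2)^{k/2-1}\leq\gamma:=2^{-10k}$. Hence, for types covered by $\mathbf G(i)$,
\begin{equation}\label{eq_keeppin}
G(\mathsf s,y)\leq G(\mathsf s_{\rm keep},y/4)+\gamma\,\Erw\,G(\mathsf s_{\rm pin},y/4)+\exp(-\ln^2n).
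\end{equation}
Here the random state $\mathsf s_{\rm pin}$ is determined by the pattern of $v$, and we have used Fact~\ref{Fact_pattern}.

Consider the following random process on states. If the first clause is shorter than $k/2$, we discard it. Otherwise we keep it with probability $1-\gamma$ and pin with probability $\gamma$. To prove (\ref{eq_tail}) we start from the type of $\Phi_i$ and one clause of length $k$. To prove Proposition~\ref{Prop_tail}(1) we start from the state of $(\Psi_t-v,N(\Psi_t,\ell))$, which we regard as the result of an initial pin. The process finishes when the list is empty. It \emph{overflows} if it is unfinished after $\lfloor\ln^2n\rfloor$ steps, or if a pin puts more than $\ln^2n$ new clauses on the list. Let $\tau$ be the time at which it finishes or overflows, and let $J$ be the number of discards. Before time $\tau$ all types are covered by $\mathbf G(i)$. Iterating (\ref{eq_keeppin}) gives
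\begin{equation}\label{eq_unroll}
\pr[W>y]\leq\Erw\big[(1-\gamma)^{-\tau}\one\{\text{overflow or }4^\tau\eul^{\beta J}>y\}\big]+\text{negligible}.
\end{equation}

Each step removes a clause from the list. A pin adds at most a binomial number $Y$ of clauses, with mean at most $D$, so that $\Erw\,\eul^{Y/D}\leq\eul^2$. Let $l_u$ be the length of the list after $u$ steps. Since $\eul^{-1/D}(1+\gamma\eul^2)\leq\eul^{-1/(2D)}$, the process $\exp(l_u/D+u/(2D))$ is a supermartingale up to time $\tau$. Hence $\Erw\,\eul^{\tau/(2D)}\leq\eul^2$. In particular an overflow has negligible probability, and $\Erw(1-\gamma)^{-2\tau}\leq\eul^2$. By Cauchy--Schwarz, (\ref{eq_unroll}) becomes
\begin{equation}\label{eq_CS}
\pr[W>y]\leq\eul\cdot\pr[4^\tau\eul^{\beta J}>y]^{1/2}+\text{negligible},\qquad\text{where}\quad\pr[4^\tau>y]\leq\eul^2y^{-1/(3D)}.
\end{equation}

To bound $J$, call an occurrence of the pinned variable a \emph{collision} if it lies in $N'$, or in a short clause of $\Psi$, or if it is not the first occurrence of that variable in its clause. Let $J'$ be the total number of collisions. At any pin there are $n^{o(1)}$ positions of the first two kinds, and each holds the pinned variable with probability at most $2/n$. A clause of length $k$ contributes a factor $1+O(n^{-3/2})$ to the conditional mean of $n^{J'/2}$. Each pin therefore multiplies this mean by at most $1+n^{-1/2+o(1)}$, and so $\Erw\,n^{J'/2}\leq2$.

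In the setting of Proposition~\ref{Prop_tail}(1), every discarded clause has suffered a collision, so $J\leq J'$. The assertion follows from (\ref{eq_CS}) with $y=n^C$ and $C$ large, because $\eul^\beta=n^{48D}$. In the setting of (\ref{eq_tail}) there are no short clauses at the start. Hence $J>0$ forces $J'\geq k/2-1$, which has probability at most $n^{-10}$, and (\ref{eq_tail}) follows from (\ref{eq_CS}).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop_tail}, assuming Proposition~\ref{Prop_good}]
The first part is contained in Lemma~\ref{Lem_tail}. For the second let $W=Z(\Phi_{m-1})/Z(\Phi_m)\leq\eul^\beta$. The sample violates the last clause with probability at most $\Erw[\eul^{-\beta}W]\leq\eul^{-\beta/2}+\pr[W>\eul^{\beta/2}]$. This is $O(n^{-4})$ by (\ref{eq_tail}). By symmetry the same bound holds for each of the $m$ clauses.
\end{proof}

\section{The overlap}\label{Sec_overlap}

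\noindent
In this section we prove Proposition~\ref{Prop_good}. The count of pairs of assignments is the standard one from \cite{AR,MMZ}. The lower bound on $Z$ with which we compare it comes from the induction.

\begin{lemma}\label{Lem_overlap}
There is $c=c(k,\alpha)>0$ such that the following holds for all $i\leq m$. If $i=0$ or $\mathbf G(i-1)$ is true, then with probability at least $1-\exp(-n^{1/3})$ we have $(\mu_{\Phi_i}\otimes\mu_{\Phi_i})(|R|>\eps^2/4)\leq\eul^{-cn}$.
\end{lemma}

\begin{proof}
Let $p=2^{-k}$, $\zeta=p/k$, $x=i/n$ and $s(x)=\ln2+x\ln(1-p)$.

We begin with the lower bound. For $i'<i$ let $q$ be the $\mu_{\Phi_{i'}}$-probability of violating the next clause, and let $W=Z(\Phi_{i'})/Z(\Phi_{i'+1})=1/(1-\kappa q)$. Then
\[
-\ln W\geq\ln(1-p)-\frac{q-p}{1-p}-8(q-p)^2-\one\{q>3/4\}\ln W.
\]
For $q\leq3/4$ this is Taylor's theorem, and for $q>3/4$ the first three terms are negative. We have $\Erw q=p$, and (\ref{eq_var}) bounds the variance of $q$. Moreover $\pr[q>3/4]\leq(2\eps)^{2k}+o(1)$ by (\ref{eq_moments}), and $\norm{\ln W}\leq25D$ by (\ref{eq_tail}) and $W\leq\eul^\beta$. Therefore
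\[
-\Erw\ln W\geq\ln(1-p)-16k\eps^2p^2-25D(2\eps)^k-o(1)\geq\ln(1-p)-p\zeta/2.
\]
Summing over $i'<i\leq n/p$ gives $\Erw\ln Z(\Phi_i)\geq n(s(x)-\zeta/2)$. One clause changes $\ln Z$ by at most $\beta$. So Azuma's inequality shows that with probability $1-\exp(-\Omega(n/\ln^2n))$,
\begin{equation}\label{eq_lower}
\ln Z(\Phi_i)\geq n(s(x)-\zeta).
\end{equation}

Let $H$ be the binary entropy function. The expected total weight $\sum\psi_{\Phi_i}(\sigma)\psi_{\Phi_i}(\tau)$ of the pairs at distance $yn$ is $\exp(n(2s(x)+\varphi(y)+o(1)))$, where
\[
\varphi(y)=H(y)-\ln2+x\ln\frac{1-2p+p(1-y)^k}{(1-p)^2}\leq H(y)-\ln2+(1+3p)(1-y)^k\ln2.
\]
By Markov's inequality and (\ref{eq_lower}), the distances with $\varphi(y)\leq-3\zeta$ have exponentially small mass, with probability $1-\exp(-\Omega(n/\ln^2n))$. We check this condition for $|1-2y|>\eps^2/4$ and $y\geq k^{-3}$.
\begin{itemize}
\item If $y\geq0.1$, then $\varphi(y)\leq-\eps^4/32+0.9^k$.
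\item If $1/k\leq y\leq0.1$, then $\varphi(y)\leq0.33-\ln2+0.26$.
\item If $k^{-3}\leq y\leq1/k$, then $\varphi(y)\leq y(1+3\ln k)-\frac12ky\ln2+3p\leq-k^{-3}$.
\end{itemize}
Each bound is below $-3\zeta$. It remains to treat $y<k^{-3}$.

\smallskip\noindent{\bf Case 1: $x\leq2^k\ln2-2$.}
Here $1-(1-y)^k\geq ky(1-k^{-2})$. With $\lambda=xpk(1-k^{-2})$ and $H(y)\leq y-y\ln y$ we obtain
\[
\varphi(y)\leq H(y)-\lambda y-s(x)\leq\min\{H(k^{-3}),\eul^{-\lambda}\}-s(x).
\]
For $x\leq2^{k-1}$ this is less than $-0.1$. The function $\eul^{-\lambda}-s(x)$ is convex in $x$. It is less than $-0.1$ at $x=2^{k-1}$, and equals $p(-1+\frac12\ln2+o_k(1))$ at $x=2^k\ln2-2$. Hence $\varphi(y)\leq-p/2\leq-3\zeta$.

\smallskip\noindent{\bf Case 2: $x>2^k\ln2-2$.}
Redrawing the clauses that repeat a variable turns $\Phi_i$ into $F=F(n,i)$. With probability at least $1-\eul^{-\sqrt n}$ there are at most $\sqrt n$ of them, and then all weights change by a factor $\eul^{o(n)}$. So we may work with $F$. Let $\gamma$ be as in Theorem~\ref{Thm_HLY}. We apply the first part of that theorem on a fine finite grid of densities. Using monotonicity in the number of clauses, the continuity of $B$ and Azuma's inequality, we get $\ln Z(F)\geq n(B(x)-\gamma)$ with probability $1-\exp(-\Omega(n/\ln^2n))$. The first part also implies $B(x)\geq0$.

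Next, $\psi_a(\sigma)\psi_a(\tau)\leq\eul^{-\beta}+\kappa\one\{\sigma\text{ and }\tau\text{ satisfy }a\}$. So the total weight of the pairs with $y<k^{-3}$ is at most the mean number of such pairs of solutions of $F-\cD$, where the random set $\cD$ contains each clause independently with probability $\eul^{-\beta}$. Sets with $|\cD|>n/\ln n$ contribute at most $4^n(m\eul^{-\beta})^{n/\ln n}\leq\eul^{-n}$. There are only $\eul^{o(n)}$ smaller sets, and for each of them $F-\cD$ is distributed as $F(n,i-|\cD|)$. By the second part of Theorem~\ref{Thm_HLY} and a union bound, with probability $1-\eul^{-\Omega(n)}$ the total weight is at most $\exp(2nB(x)-7\gamma n)+\eul^{-n}$. This is exponentially smaller than $Z(F)^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop_good}]
We prove $\mathbf G(i)$ by induction. Let $t\in\cT_{\ln^3n}$ have $i$ clauses of length $k$. We can obtain $\Psi_t$ from $\Phi_i$ by choosing the active set, redrawing the clauses that contain an inactive variable and adding the short clauses. With probability at least $1-\eul^{-\sqrt n}$ this involves at most $\sqrt n$ clauses, and then $\mu_{\Psi_t}\leq\eul^{o(n)}\mu_{\Phi_i}$. The two notions of overlap differ by $o(1)$. On the event of Lemma~\ref{Lem_overlap}, every $\rho\leq\eul^{\sqrt n}\mu_{\Psi_t}$ therefore satisfies $(\rho\otimes\rho)(|R|^s)\leq(\eps^2/2)^s+\eul^{-cn/2}\leq\eps^{2s}$ for $1\leq s\leq\ln^2n$. Finally, some variable occurs more than $\ln^2n$ times with probability at most $n(\eul D/\ln^2n)^{\ln^2n}$.
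\end{proof}

\section{The cavity recursion}\label{Sec_cavity}

\noindent
In this section we construct an update that halves the error of an approximation to the moments and the log-odds
\[
M(\Psi,S)=\bck{\sigma_S}_\Psi,\qquad h(\Psi,v)=\ln\frac{\mu_\Psi(\sigma_v=1)}{\mu_\Psi(\sigma_v=-1)}.
\]
A variable lies in about $D$ clauses, and each of them passes on errors with a weight of about $2^{-k}$. These errors have random signs, so their sum is only of order $2^{-k}\sqrt D$. The work lies in the non-linear terms, and in the rare clauses that are almost surely violated.

\subsection{Schemes}
Let $a=(\ell_1,\ldots,\ell_j)$ be a clause with $j\geq1$, where $\ell_i$ is the literal $\sigma_{v_i}=z_i$. It is violated with indicator $\one_a=\prod_i(1-z_i\sigma_{v_i})/2$. Write $Sv_I$ for the list $S$ extended by $(v_i)_{i\in I}$, and put
\begin{equation}\label{eq_Y}
Y(\Psi,a,S)=\bck{(\one_a-2^{-j})\sigma_S}_\Psi=2^{-j}\sum_{\emptyset\neq I\subset[j]}M(\Psi,Sv_I)\prod_{i\in I}(-z_i),\qquad x(\Psi,a)=Y(\Psi,a,\emptyset).
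\end{equation}
We omit arguments when they are clear. In all norms $\Psi$ is a random formula of a given type, and $v$, $a$ and $S$ are random and independent, with $|S|=s$. Since $\bck{\sigma_v}_\Psi=\tanh(h/2)$, the bounds (\ref{eq_moments}) and (\ref{eq_var}) show that for good $\Psi$,
\begin{equation}\label{eq_truetame}
\norm{\min\{|h|,1\}}_\Psi\leq3\eps,\qquad\norm x_\Psi\leq k\eps2^{-j}.
\end{equation}

An \emph{estimator} is a randomised function of its arguments, not necessarily efficiently computable. Different calls use independent randomness. A \emph{scheme of range $r$ and error $\delta$} consists of estimators $\hat h\in[-n^2,n^2]$ and $\hat M\in[-1,1]$, with $\hat M(\Psi,\emptyset)=1$, such that for all types in $\cT_r$ and all $s\leq kr$,
\[
\norm{\hat h-h}\leq\delta,\qquad\norm{\hat M-M}\leq\theta^s\delta.
\]
Substituting $\hat M$ into (\ref{eq_Y}) defines $\hat Y$ and $\hat x$. We have $(1+\theta)^j\leq2$, and the values of $\hat M$ do not depend on the signs $z_i$. Hence, for $s+j\leq kr$,
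\begin{equation}\label{eq_linear}
\norm{\hat Y-Y}\leq2^{-j}\theta^s\delta,\qquad\Erw[\hat Y-Y\mid\Psi,S]=0.
\end{equation}
A \emph{taming} of the scheme is a pair of estimators $\tilde h\in[-n^2,n^2]$, $\tilde x\in[-1,1]$ such that for all types in $\cT_r$ and $1\leq j\leq k$,
\begin{align}
\norm{\tilde h-h}&\leq6\delta,&\norm{\tilde x-x}&\leq6\cdot2^{-j}\delta,\label{eq_tame1}\\
\norm{\min\{|\tilde h|,1\}}_\Psi&\leq9\eps\quad\text{w.o.p.},&\norm{\tilde x}_\Psi&\leq3k\eps2^{-j}\quad\text{w.o.p.}\label{eq_tame2}
\end{align}
We always have $r=O(\ln n)$ and $\delta\geq n^{-O(1)}$. Thus $\theta^s\delta\geq n^{-O(1)}$, while all the quantities below are polynomially bounded. So events of negligible probability do not affect our estimates. In particular we may treat all formulas as good, and a call on a type outside the range may simply return a default value.

\subsection{Adding a clause}
Given a tamed scheme, we are going to estimate
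\[
X(\Psi,a)=\ln\bck{\psi_a}_\Psi,\qquad\Delta(\Psi,a,S)=M(\Psi+a,S)-M(\Psi,S).
\]
If $a$ is empty, then $X=-\beta$ and $\Delta=0$. If $S$ is empty, then $\Delta=0$. In these cases we use the exact values. Otherwise we combine two formulas.

For the first, let $q(y)=\min\{2^{-j}+y,3/4\}$, $\lambda(y)=\ln(1-\kappa q(y))$ and $g(y)=\kappa/(1-\kappa q(y))$. The quantities
\[
X_1=\lambda(x),\qquad\Delta_1=-g(x)(Y-xM)
\]
equal $X$ and $\Delta$ whenever $\bck{\one_a}_\Psi\leq3/4$. We estimate them by
\[
\hat X_1=\lambda(\tilde x)+g(0)(\tilde x-\hat x),\qquad\hat\Delta_1=-g(\tilde x)(\hat Y-\tilde x\hat M).
\]

The second formula is always valid. It splits according to the first true literal of $a$. Let $h_i=h(\Psi,v_i)$, let $u_0=\eul^{-\beta}$ and $Q_0(S)=M(\Psi,S)$, and for $i\in[j]$ let
\[
u_i=\kappa\mu_\Psi(\ell_i)=\frac\kappa{1+\eul^{-z_ih_i}},\qquad
Q_i(S)=2^{1-i}\sum_{I\subset[i-1]}\bck{\sigma_{Sv_I}\mid\ell_i}_\Psi\prod_{i'\in I}(-z_{i'}).
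\]
Then $\bck{\psi_a\sigma_S}_\Psi=\sum_{i=0}^ju_iQ_i(S)$. Moreover $Q_i(\emptyset)\geq0$ and $\bck{\psi_a}_\Psi\geq\max_iu_i$. Up to a known sign, the conditional moment $\bck{\sigma_{Sv_I}\mid\ell_i}_\Psi$ equals $M(\Psi|\ell_i,S')$, where $S'$ is $Sv_I$ with the copies of $v_i$ deleted. We estimate it by calling $\hat M(\Psi|\ell_i,S')$, and this defines $\hat Q_i$. We define $\hat u_i$ by substituting $\tilde h_i=\tilde h(\Psi,v_i)$ for $h_i$, with $\hat u_0=u_0$. Now set
\[
\hat U=\max\Big\{\sum_{i=0}^j\hat u_i\hat Q_i(\emptyset),\ \max_i\hat u_i\Big\},\qquad
\hat X_2=\ln\hat U,\qquad\hat\Delta_2=\sum_{i=0}^j\frac{\hat u_i}{\hat U}\hat Q_i(S)-\hat M(\Psi,S).
\]
Finally, with $\chi=\prod_{i=1}^j\min\{|\tilde h_i|,1\}$, let
\[
\hat X=(1-\chi)\hat X_1+\chi\hat X_2,\qquad\hat\Delta=(1-\chi)\hat\Delta_1+\chi\hat\Delta_2.
\]

\begin{lemma}\label{Lem_clause}
Suppose that the tamed scheme has range $r+1$ and error $\delta$, that the type of $\Psi$ lies in $\cT_r$ and that $s\leq kr$. Let $\xi=\hat X-X$ if $s=0$, and $\xi=\hat\Delta-\Delta$ if $s\geq1$. Then $\norm\xi=O(\theta^s\delta)$ for every $j\leq k$. For $j=k-1$,
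\[
\norm\xi\lesssim2^{-k}\theta^s\delta,\qquad\norm{\Erw[\xi\mid\Psi,S]}\lesssim k^{-8}2^{-k}\theta^s\delta.
\]
\end{lemma}

\begin{proof}
For $s=0$ write
\[
\xi=(1-\chi)\xi_1+\chi\xi_2+(1-\chi)\xi_3,\qquad\xi_1=\hat X_1-X_1,\quad\xi_2=\hat X_2-X,\quad\xi_3=X_1-X,
\]
and for $s\geq1$ do the same with $\Delta$ in place of $X$.

\emph{The first term.} The function $\lambda_0(y)=\lambda(y)+g(0)y$ has $|\lambda_0'(y)|\leq16|y|$ almost everywhere on $[-1,1]$. For $s=0$,
\[
\xi_1=-g(0)(\hat x-x)+\lambda_0(\tilde x)-\lambda_0(x).
\]
So $\norm{\xi_1}\lesssim2^{-j}\delta$. By (\ref{eq_linear}) and Cauchy--Schwarz, $|\Erw[\xi_1\mid\Psi]|\leq16(\norm{\tilde x}_\Psi+\norm x_\Psi)\norm{\tilde x-x}_\Psi$, which has norm $\lesssim k\eps4^{-j}\delta$. For $s\geq1$,
\[
\xi_1=-g(0)(\hat Y-Y)-(g(\tilde x)-g(0))(\hat Y-Y)+g(\tilde x)\tilde x(\hat M-M)-(g(\tilde x)-g(x))Y+(g(\tilde x)\tilde x-g(x)x)M.
\]
The function $g$ is bounded by $4$ and is $16$-Lipschitz. The first two summands have norm $\lesssim2^{-j}\theta^s\delta$. Given $\Psi$ and $S$ the first has mean zero. By Cauchy--Schwarz and (\ref{eq_tame2}), the conditional mean of the second has norm $\lesssim k\eps4^{-j}\theta^s\delta$. In the third summand $\tilde x$ and $\hat M-M$ are independent given $\Psi$, so its norm is $\lesssim k\eps2^{-j}\theta^s\delta$. In the last two we average over $S$ first. By (\ref{eq_moments}) their norms are $\lesssim2^{-j}\delta\eps^s\leq k^{-8}2^{-j}\theta^s\delta$. Since $\norm\chi_\Psi\leq(9\eps)^j$ w.o.p., another use of Cauchy--Schwarz gives, for all $s$,
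\begin{equation}\label{eq_first}
\norm{(1-\chi)\xi_1}\lesssim2^{-j}\theta^s\delta,\qquad\norm{\Erw[(1-\chi)\xi_1\mid\Psi,S]}\lesssim k^{-8}2^{-j}\theta^s\delta.
\end{equation}

\emph{The second term.} Let $E=\sum_i|\tilde h_i-h_i|+\sum_i|\hat Q_i(\emptyset)-Q_i(\emptyset)|$. Replacing the $u_i$ by the $\hat u_i$ in the expression for $\hat U$ changes its logarithm by at most $\max_i|\tilde h_i-h_i|$. Replacing the $Q_i(\emptyset)$ by the $\hat Q_i(\emptyset)$ next changes the logarithm by at most $\sum_i|\hat Q_i(\emptyset)-Q_i(\emptyset)|$, because the expression is at least $\max_i\hat u_i$. Hence $|\hat X_2-X|\leq E$. The weights $\hat u_i/\hat U$ and $u_i/\bck{\psi_a}_\Psi$ lie in $(0,1]$, so they differ by at most $2E$. Therefore
\[
|\hat\Delta_2-\Delta|\leq|\hat M-M|+\sum_{i=0}^j|\hat Q_i(S)-Q_i(S)|+2E\sum_{i=0}^j|Q_i(S)|.
\]
Here $E$ does not depend on $S$, and averaging over $S$ replaces $|Q_i(S)|$ by at most $\eps^s$, by (\ref{eq_moments}).

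Now expand each $\hat Q_i-Q_i$ as a sum over $I$. By Fact~\ref{Fact_pattern}, the error of the conditional moment indexed by $(i,I)$ has norm at most $2\theta^{s+|I|}\delta$. The factor $2$ accounts for the deleted copies of $v_i$, since $(1+2\theta^{-2}/n)^{s+k}=1+o(1)$. Given $\Psi$, this error is independent of the $j-1-|I|$ factors of $\chi$ with indices outside $I\cup\{i\}$. These factors are independent of each other and have conditional norm at most $9\eps\leq\theta$. So the product of $\chi$ and the error has norm $\lesssim\theta^{j-1+s}\delta$. The same argument applies to $\hat M-M$, and with $s=0$ to the summands of $E$. Summing, we get
\begin{equation}\label{eq_second}
\norm{\chi\xi_2}\lesssim k^22^k\theta^{j-1+s}\delta.
\end{equation}

\emph{The third term.} We have $\xi_3=0$ unless $\bck{\one_a}_\Psi>3/4$, and in that case $|h_i|>1$ for all $i$. Then
\[
1-\chi\leq\sum_i(1-|\tilde h_i|)_+\leq\sum_i\frac{|\tilde h_i-h_i|}{|h_i|}\prod_{i'\neq i}\min\{|h_{i'}|,1\}.
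\]
If $s=0$, then $|\xi_3|\leq|X|\leq-\ln\mu_\Psi(\ell_i)\leq2|h_i|$ for every $i$. If $s\geq1$, then the norm of $\xi_3$ over $S$ is $\lesssim\eps^s$ by (\ref{eq_moments}). In both cases (\ref{eq_truetame}) and (\ref{eq_tame1}) give
\begin{equation}\label{eq_third}
\norm{(1-\chi)\xi_3}\lesssim k\theta^{j-1+s}\delta.
\end{equation}
The lemma follows from (\ref{eq_first})--(\ref{eq_third}), because $k^22^k\theta^{k-2}\leq k^{-8}2^{-k}$ for large $k$.
\end{proof}

\subsection{Removing a variable}
Let $v\in V(\Psi)$. For $z=\pm1$ let $a_{z,1},\ldots,a_{z,d_z}$ be the list $N(\Psi,\ell)$ for the literal $\sigma_v=z$. Put
\[
\Psi_{z,i}=(\Psi-v)+a_{z,1}+\cdots+a_{z,i-1},\qquad\Psi_z=\Psi_{z,d_z+1}.
\]
Let $S$ be a list that contains $l$ copies of $v$, and let $S'$ be the rest of it. With $\eta=\bck{\sigma_v}_\Psi=\tanh(h/2)$, the cavity equations read
\begin{align}
h(\Psi,v)&=\sum_{z=\pm1}z\sum_{i=1}^{d_z}X(\Psi_{z,i},a_{z,i}),\label{eq_cav1}\\
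M(\Psi,vS)&=\sum_{z=\pm1}z^{l+1}\frac{1+z\eta}2\Big(M(\Psi-v,S')+\sum_{i=1}^{d_z}\Delta(\Psi_{z,i},a_{z,i},S')\Big).\label{eq_cav2}
\end{align}
Call $a_{z,i}$ \emph{regular} if it has length $k-1$, and let $d'$ be the number of irregular clauses. Define
\[
\Gamma=d'+2^{2-k}|d_1-d_{-1}|+4\sum_{a_{z,i}\text{ regular}}|x(\Psi_{z,i},a_{z,i})|.
\]
Then $|\eta|\leq\Gamma$. Indeed, if $\Gamma<1$, then all clauses are regular and have $X=\lambda(x)$, so (\ref{eq_cav1}) gives $|h|\leq\Gamma$.

The \emph{update} of a tamed scheme is the following pair of estimators $h^+,M^+$.
\begin{description}
\item[U1] Substitute $\hat X$ into (\ref{eq_cav1}) and clip the result to $[-n^2,n^2]$. This is $h^+(\Psi,v)$. For the list $(v)$ let $M^+=\tanh(h^+/2)$.
\item[U2] Substitute $\tilde x$ into $\Gamma$ to get $\tilde\Gamma$. Clip $\tanh(h^+/2)$ to $[-\tilde\Gamma,\tilde\Gamma]$ to get $\tilde\eta$.
\item[U3] For $S\neq\emptyset$ substitute $\tilde\eta$, $\hat\Delta$ and a single call of $\hat M(\Psi-v,S')$ into (\ref{eq_cav2}), and clip the result to $[-1,1]$. This is $M^+(\Psi,vS)$.
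\end{description}

\begin{proposition}\label{Prop_contract}
The update of a tamed scheme of range $r+2$ and error $\delta$ is a scheme of range $r$ and error $\delta/2$.
\end{proposition}

\begin{proof}
Let $d=d_1+d_{-1}$. A random variable occurs a binomial number of times, with mean at most $D$ and with random signs. An irregular clause needs an occurrence in a short clause or two occurrences in one clause. Hence
\[
\norm d\lesssim D,\qquad\norm{d_1-d_{-1}}\lesssim\sqrt D,\qquad\norm{d'}=o(1).
\]
Condition on $l$ and on the pattern of $v$. W.o.p.\ all the $\Psi_{z,i}$ have types in $\cT_{r+1}$, and by Fact~\ref{Fact_pattern} we may apply Lemma~\ref{Lem_clause} to each pair $(\Psi_{z,i},a_{z,i})$. Let $\xi_{z,i}$ be the error of $\hat\Delta$ and $s'=|S'|$, or let it be the error of $\hat X$ and $s'=0$. Reveal $\Psi-v$ and $S'$, and then the clauses $a_{z,i}$ one at a time, each with the randomness of its own calls. The conditional mean of $\xi_{z,i}$ given the past is $\Erw[\xi_{z,i}\mid\Psi_{z,i},S']$. The centred errors are orthogonal, so the conditional norm of $\sum_i\xi_{z,i}$ is
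\[
\lesssim\big(2^{-k}\sqrt d+k^{-8}2^{-k}d+O(d')\big)\theta^{s'}\delta.
\]
Averaging over the pattern gives
\begin{equation}\label{eq_sum}
\Big\|\sum_i\xi_{z,i}\Big\|\lesssim k^{-7}\theta^{s'}\delta.
\end{equation}
Thus $\norm{h^+-h}\lesssim k^{-7}\delta$. This settles $h^+$ and the lists of length one.

Now let $s=|S|\geq1$, and suppose first that $l=0$. Before the final clipping, $M^+-M$ equals
\[
\tilde\eta\,(\hat M-M)(\Psi-v,S)+\sum_zz\frac{1+z\tilde\eta}2\sum_i\xi_{z,i}+\frac{\tilde\eta-\eta}2\sum_zM(\Psi_z,S).
\]
In the first term we use $|\tilde\eta|\leq\tilde\Gamma$ and apply (\ref{eq_tame2}) to each summand of $\tilde\Gamma$, conditionally on $\Psi_{z,i}$ and on the error $(\hat M-M)(\Psi-v,S)$. This bounds its norm by a constant multiple of
\[
\big\|d'+2^{-k}|d_1-d_{-1}|+dk\eps2^{-k}\big\|\,\theta^s\delta\lesssim k^{-8}\theta^s\delta.
\]
The second term is bounded by (\ref{eq_sum}). For the third, $|\eta|\leq\Gamma$ implies $|\tilde\eta-\eta|\leq|h^+-h|+|\tilde\Gamma-\Gamma|$, and this has norm $\lesssim D2^{-k}\delta=k\delta$. It does not depend on $S$, so by (\ref{eq_moments}) the third term has norm $\lesssim k\eps^s\delta\leq k^{-7}\theta^s\delta$.

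Given $l\geq1$, the same estimates bound the norm of the error by a constant multiple of $k\theta^{s-l}\delta$. This value of $l$ has probability at most $(2s/n)^l$, so all $l\geq1$ together contribute $o(\theta^s\delta)$. Altogether, lists of length $s+1$ have $\norm{M^+-M}\lesssim k^{-7}\theta^s\delta=k^{-5}\theta^{s+1}\delta$, which suffices for large $k$.
\end{proof}

The identities behind the update do not depend on the reference measure on $\{\pm1\}^n$ being uniform. For $w:\{\pm1\}^n\to[1,2]$, the \emph{$w$-value} of a quantity attached to a formula $\Theta$ is its value under the measure proportional to $w\mu_\Theta$. We regard the update at $(\Psi,v)$ as a function of the following \emph{inputs}: the estimate of $M(\Psi-v,S')$, and the estimates of $h$, $x$, the moments and the conditional moments for the formulas $\Psi_{z,i}$.

\begin{fact}\label{Fact_exact}
Suppose that $w$ does not depend on $\sigma_v$. If every input equals its $w$-value, then the update returns the $w$-values of $h(\Psi,v)$ and $M(\Psi,vS)$. If $v$ occurs at most $\ln^2n$ times, then changing every input by at most $\gamma$, within its range, changes the outputs by at most $n\gamma$.
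\end{fact}

\begin{proof}
With exact inputs the second formula is exact. So is the first whenever $\chi<1$, because then some $|h_i|<1$ and the clause is violated with probability less than $3/4$. Equations (\ref{eq_cav1}) and (\ref{eq_cav2}) and the bound $|\eta|\leq\Gamma$ hold for $w$-values because $w$ does not depend on $\sigma_v$. For the second claim, $\chi$, $\hat X_1$, $\hat X_2$, $\hat\Delta_1$ and $\hat\Delta_2$ are $O(1)$-Lipschitz in the inputs and bounded by $O(\ln n)$, apart from the dependence of $\hat U$ on the $\hat u_i$, which we now check. Since $\hat U\geq\max_i\hat u_i$ and $|\hat Q_i|\leq1$, the partial derivatives of $\ln\hat U$ with respect to the $\ln\hat u_i$ are bounded by one. Finally, there are at most $\ln^2n$ clauses.
\end{proof}

\section{Almost invariant functions}\label{Sec_rigid}

\noindent
In this section we prove Proposition~\ref{Prop_rigid}. Let $f:\Omega\to[1,2]$. For $\Theta\in\Omega$ let $h^f$, $M^f$ and $x^f$ be the $f_\Theta$-values of $h$, $M$ and $x$. Thus every formula is tilted by its own function $f_\Theta$, and $f_\Theta$ does not depend on the inactive variables of $\Theta$.

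We regard $(h^f,M^f)$ as a scheme. The tilted measure is at most $2\mu_\Theta$, so (\ref{eq_moments}) and (\ref{eq_truetame}) hold for it whenever $\Theta$ is good. Since also $|h^f-h|\leq\ln2$, the scheme has range $r_0$ and error $1$. Moreover, for any range $r\geq1$ and error that it has, $\tilde h=h^f$ and $\tilde x=x^f=\hat x$ form a taming. The key observation is that this scheme almost equals its own update $(h^+,M^+)$ if $\cE(f)$ is small.

\begin{lemma}\label{Lem_fixed}
For every $A$ there is $C_0$ such that the following holds if $\cE(f)\leq n^{-C_0}$. For all types in $\cT_{r_0-2}$ and all lists of length at most $kr_0$,
\[
\norm{h^+-h^f}\leq n^{-A},\qquad\norm{M^+-M^f}\leq n^{-A}.
\]
\end{lemma}

\begin{proof}
Consider the update at $(\Psi,v)$ and let $w=f_{\Psi-v}$, which does not depend on $\sigma_v$. Let $A'=2A+10$. We show that with probability $1-O(n^{-A'})$ all the inputs, as well as $h^f(\Psi,v)$ and $M^f(\Psi,vS)$, are within $O(n^{-A'})$ of their $w$-values. The lemma then follows from Fact~\ref{Fact_exact}, because all outputs are bounded by $n^2$. We may assume that no variable occurs more than $\ln^2n$ times in $\Psi$. Then all the formulas below lie in $\Omega$.

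Let $\Psi'=\Psi_{z,i}$, let $u$ be one of the variables of $a_{z,i}$ and let $\ell$ be either literal of $u$. We connect
\begin{equation}\label{eq_path}
\Psi-v\ \longrightarrow\ \Psi'\ \longrightarrow\ \Psi'-u\ \longrightarrow\ \Psi'|\ell
\end{equation}
by adding clauses one at a time, deleting $u$, and again adding clauses one at a time. With this path we associate the measure $\rho=\mu_{\Psi'}(\,\cdot\mid\ell)$. We also consider the one-step path from $\Psi-v$ to $\Psi$, with the two measures $\rho=\mu_\Psi(\,\cdot\mid\sigma_v=z)$.

These paths have $n^{o(1)}$ steps in total. By Fact~\ref{Fact_pattern}, each step has the distribution of a move in $\cM$ once we condition on the patterns of the variables deleted before it. So the sum of $d_f$ over all steps has mean at most $n^{o(1)}\cE(f)$. By Markov's inequality, with probability at least $1-n^{-A'}$ every step has
\begin{equation}\label{eq_steps}
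d_f(\Theta,\Theta')\leq n^{A'+1-C_0}.
\end{equation}
Further, Proposition~\ref{Prop_tail}(1) and a union bound give a constant $C=C(A')$ such that with probability at least $1-n^{-A'}$ we have $Z(\Psi-v)\leq n^CZ(\Psi_z)$ for both $z$, and on all the paths (\ref{eq_path})
\[
Z(\Psi-v)\leq n^CZ(\Psi_z)\leq n^CZ(\Psi')\leq n^CZ(\Psi'-u)\leq n^{2C}Z(\Psi'|\ell).
\]
Every formula $\Theta$ on (\ref{eq_path}) is contained in $\Psi'$ or in $\Psi'|\ell$, so $\psi_\Theta(\sigma)\geq\psi_{\Psi'}(\sigma)$ whenever $\sigma$ satisfies $\ell$. It also contains $\Psi-v$ or $\Psi'-u$, so $Z(\Theta)\leq n^{2C}Z(\Psi'|\ell)$. Consequently
\[
\rho\leq2n^{2C}\mu_\Theta\qquad\text{for every $\Theta$ on the path.}
\]
The same holds on the one-step path. Hence every step satisfies $\rho((f_\Theta-f_{\Theta'})^2)\leq2n^{2C}d_f(\Theta,\Theta')$. If $C_0$ is large, then (\ref{eq_steps}) and the triangle inequality give
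\begin{equation}\label{eq_close}
\rho(|f_\Theta-w|)\leq n^{-A'}\qquad\text{for every $\Theta$ on the path.}
\end{equation}

Both $f_\Theta$ and $w$ take values in $[1,2]$. So (\ref{eq_close}) implies that $|\ln\rho(f_\Theta)-\ln\rho(w)|\leq n^{-A'}$, and that the tilts of $\rho$ by $f_\Theta$ and by $w$ are within total variation distance $O(n^{-A'})$. Taking $\Theta=\Psi'|\ell$ deals with the conditional moments. Indeed, $f_{\Psi'|\ell}$ does not depend on $\sigma_u$, so the estimate of a conditional moment is exactly that moment of $\rho$ tilted by $f_{\Psi'|\ell}$. Taking $\Theta=\Psi'$ and both literals of $u$ deals with $h^f(\Psi',u)$. It also deals with $M^f$ and $x^f$ for $\Psi'$, because $\mu_{\Psi'}$ is a mixture of the two measures $\rho$. The one-step path deals with $h^f(\Psi,v)$ and $M^f(\Psi,vS)$ in the same way. The remaining input $M^f(\Psi-v,S')$ equals its $w$-value by definition.
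\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop_rigid}]
Let $\delta_0=n^{-7}\eul^{-\beta}$. Choose $A$ with $n^{-A}\leq\theta^{kr_0}\delta_0/2$, and let $C_0\geq48D+14$ be large enough for Lemma~\ref{Lem_fixed}. Suppose that $(h^f,M^f)$ has range $r+2\leq r_0$ and error $\delta\geq\delta_0$. By Proposition~\ref{Prop_contract} and Lemma~\ref{Lem_fixed}, it then has range $r$ and error $(\delta+\delta_0)/2$. We start with range $r_0$ and error $1$ and apply this $\lfloor(r_0-1)/2\rfloor\geq99D\ln n$ times. It follows that the scheme has range $1$ and error $2\delta_0$. By (\ref{eq_linear}), for $\Phi=\Phi_i$ with $i<m$ and a random clause $a$ of length $k$,
\begin{equation}\label{eq_invisible}
\norm{x^f(\Phi,a)-x(\Phi,a)}\leq2\delta_0.
\end{equation}

Let $\Phi'=\Phi+a$. Then $\nu_i(f)=\Erw\bck{f_\Phi}_\Phi$ and $\nu_{i+1}(f)=\Erw\bck{f_{\Phi'}}_{\Phi'}$. Since $\mu_{\Phi'}\leq\eul^\beta\min\{\mu_\Phi,\mu_{\Phi'}\}$,
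\[
\Erw\big|\bck{f_{\Phi'}-f_\Phi}_{\Phi'}\big|\leq(\eul^\beta\cE(f))^{1/2}\leq n^{-7}.
\]
Moreover,
\[
\bck{f_\Phi}_{\Phi'}-\bck{f_\Phi}_\Phi=\frac{\bck{f_\Phi\psi_a}_\Phi-\bck{f_\Phi}_\Phi\bck{\psi_a}_\Phi}{\bck{\psi_a}_\Phi}
=\frac{\kappa\bck{f_\Phi}_\Phi\,(x-x^f)}{\bck{\psi_a}_\Phi}.
\]
By (\ref{eq_invisible}) the absolute value of this has mean at most $4\eul^\beta\delta_0=4n^{-7}$. Hence $|\nu_{i+1}(f)-\nu_i(f)|\leq5n^{-7}$. We sum over $i<m=O(n)$ and note that $\nu_0(f)=f(\Phi_0)$.
\end{proof}

\section{Computing the acceptance probabilities}\label{Sec_count}

\noindent
To prove Proposition~\ref{Prop_count} we iterate the update $O(\ln n)$ times. Each round needs a taming, and it may increase the expected running time only by a constant factor. The following lemma achieves this by a sequential test with a time limit.

\begin{lemma}\label{Lem_guard}
Let $\Psi$ be random and let $\omega$ be a random input given $\Psi$. Let $y$ be an estimator of $c=c(\Psi,\omega)$ that takes finitely many values, with $|c|,|y|\leq n^2$ and $\norm{y-c}\leq\delta$, where $\delta\geq n^{-O(1)}$. Suppose that drawing $\omega$ and computing $y$ takes expected time at most $W$, and that $\norm{\min\{|c|,1\}}_\Psi\leq b$ w.o.p., for a constant $0<b<1$. Given $\delta$, $W$ and $b$, we can compute in expected time $O(W)$ an estimator $\tilde y\in\{0,y\}$ such that
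\[
\norm{\tilde y-c}\leq6\delta,\qquad\norm{\min\{|\tilde y|,1\}}_\Psi\leq3b\quad\text{for every }\Psi.
\]
The constant in $O(W)$ depends only on $b$.
\end{lemma}

\begin{proof}
Choose $q_0$ with $\sum_{q\geq q_0}\exp(-2b^4q)\leq b^2$, and let $\Lambda=(q_0+1)W/\delta^2$. After computing $y$, we draw independent copies $y_1,y_2,\ldots$ of it, with the same $\Psi$ and fresh $\omega$. We return $y$ as soon as there is a $q\geq q_0$ with
\[
\frac1q\sum_{i=1}^q\min\{y_i^2,1\}\one\{|y_i|\geq|y|\}\leq5b^2.
\]
We return $0$ if the time spent on the copies reaches $\Lambda y^2$ before this happens. Nested time limits are read off one common clock. Let $u(y)$ be the mean of one summand, given $\Psi$ and $y$.

If $u(y)\geq6b^2$, then by Hoeffding's inequality we return $y$ with probability at most $b^2$. Further, considering the least $|y|$ with $u(y)<6b^2$ shows that $\Erw[\min\{y^2,1\}\one\{u(y)<6b^2\}\mid\Psi]\leq6b^2$. Together these give the second assertion.

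Let $\delta_\Psi=\norm{y-c}_\Psi$. We claim that whenever $\norm{\min\{|c|,1\}}_\Psi\leq b$,
\begin{equation}\label{eq_guard}
\Erw[y^2\one\{u(y)>4b^2\}\mid\Psi]\leq16\delta_\Psi^2.
\end{equation}
Let $\tau$ be the largest value of $|y|$ with $u(y)>4b^2$. If there is none, the claim is trivial. Otherwise $\norm{\min\{|y|,1\}}_\Psi>2b$, and so $\delta_\Psi>b$. If $\tau\leq2$, the left side of (\ref{eq_guard}) is at most $4(b+\delta_\Psi)^2\leq16\delta_\Psi^2$. If $\tau>2$, we use that $\pr[|y|\geq\tau\mid\Psi]>4b^2$ while $\pr[|c|\geq1\mid\Psi]\leq b^2$. This gives $\delta_\Psi^2\geq3b^2\tau^2/4$. Distinguishing whether $|c|\geq1$, we bound the left side of (\ref{eq_guard}) by $\tau^2b^2+2b^2+2\delta_\Psi^2\leq16\delta_\Psi^2$. This proves the claim.

If $u(y)\leq4b^2$, then without the time limit the test would use at most $q_0+1$ copies in expectation, again by Hoeffding's inequality. By Wald's identity, the expected time spent on copies on the event $u(y)\leq4b^2$ is at most $(q_0+1)W$. By Markov's inequality,
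\[
\Erw[y^2\one\{u(y)\leq4b^2\text{ and the time limit is reached}\}]\leq(q_0+1)W/\Lambda=\delta^2.
\]
Together with (\ref{eq_guard}) this gives $\norm{\tilde y-y}^2\leq18\delta^2$, and so $\norm{\tilde y-c}\leq6\delta$. Finally, by (\ref{eq_guard}) the expected time spent on copies on the event $u(y)>4b^2$ is at most $17\delta^2\Lambda=17(q_0+1)W$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop_count}]
Let $l=\lceil(A+5)\log_2n\rceil$. Take $\hat h=0$, and $\hat M=0$ on non-empty lists. By (\ref{eq_moments}) and Proposition~\ref{Prop_good} this is a scheme of range $r_0+1+2l$ and error $n^2$.

Suppose that we have a scheme whose calls take expected time at most $W$ on random inputs of every type and list length in its range. By (\ref{eq_truetame}) and (\ref{eq_linear}) we can apply Lemma~\ref{Lem_guard} to $\hat h$ with $b=3\eps$, and to $\hat x$ with $b=k\eps2^{-j}$ and error $2^{-j}\delta$. This yields a taming. The update makes $O(d_1+d_{-1}+1)$ calls, and given the relevant patterns each call has a random input of some type and length. So it takes expected time $O(W)+n^{O(1)}$, with constants that do not depend on the round. By Proposition~\ref{Prop_contract}, after $l$ rounds we have a scheme of range $r_0+1$ and error $n^{-A-3}$ that runs in expected polynomial time. We tame it once more.

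Now let $t\in\cT$, and list the clauses $a_1,a_2,\ldots$ of $\Psi_t$ by increasing length. Let $\Psi_{<i}$ consist of the first $i-1$ of them, with the same active set. Then
\[
\ln Z(\Psi_t)=n\ln2+\sum_iX(\Psi_{<i},a_i).
\]
Each $\Psi_{<i}$ is a random formula with type in $\cT$, and $a_i$ is an independent random clause. Substituting $\hat X$ and applying Lemma~\ref{Lem_clause} gives an estimate of $\ln Z(\Psi_t)$ whose error has norm $O(n^{-A-2})$. We stop the computation if it exceeds $2n^A$ times the bound on its expected running time. This happens with probability at most $n^{-A}/2$, and the proposition follows.
\end{proof}

\end{document}
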